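# The Price of Not Tuning: Sharp Limits on Choosing Path Lengths from a Single Trajectory in Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) is efficient only when its trajectories have a suitable length. The No-U-Turn Sampler (NUTS) and its successors choose this length by inspecting the trajectory as it is computed, and in experiments they often match a well-tuned HMC. We show that no method of this kind can always do so. We consider all reversible samplers that follow one leapfrog trajectory per iteration, use a fixed step size and unit mass matrix, and remember nothing between iterations except their position. The benchmark is HMC with a geometric number of steps whose mean is tuned to the target, within a known range spanning a factor $S$. Every such sampler loses a factor of order $\log S$, in gradient evaluations per effective sample, on some smooth log-concave target of dimension polynomial in $S$. If the second moment of its work per iteration is at most $B$ times the squared mean, the worst-case loss is at least of order $\log S+\sqrt{S/B}$. For $B\ge12$ this order is attained on all targets by a rule that draws the path length without looking at the trajectory.

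## 1 Introduction

Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) makes distant proposals by simulating the motion of a particle. The user must supply a step size $\epsilon$ and a number of steps $L$. Roughly speaking, the narrowest direction of the target limits $\epsilon$, and the widest direction determines how large $\epsilon L$ should be. A step size that is too large shows up at once in the energy error. A path that is too short gives no comparable warning.

Hoffman and Gelman (2011) proposed reading the path length off the trajectory itself. Their No-U-Turn Sampler extends the simulation until it begins to fold back, in a way that preserves detailed balance. On four test problems it matched or exceeded the efficiency of HMC with the best path length found by a grid search. Other stopping criteria have since been designed (Betancourt, 2016; Sherlock et al., 2023), and Bou-Rabee et al. (2024) give a general framework for constructing more.

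The theory of NUTS now contains both guarantees and failures. There are mixing bounds for Gaussian targets (Bou-Rabee and Oberdörster, 2024; Gruffaz et al., 2026), and for strongly log-concave targets under conditions on the U-turn statistic (Balasubramanian, 2026). On the other hand, NUTS can miss U-turns at certain step sizes (Bou-Rabee and Oberdörster, 2024). In the work closest to ours, Oberdörster (2025) finds two-scale Gaussians on which, for some step sizes, NUTS stops too early to obtain the acceleration of tuned HMC. These failures concern one criterion, and leave open whether a better criterion could always come within a constant factor of tuned HMC.

Our main result is that none can. It covers every reversible rule that sees only the current leapfrog trajectory and uses a fixed step size and unit mass matrix. For arbitrarily large $D$, each such rule is slower than tuned, randomized HMC by a factor of order $\log D$ on some smooth log-concave target in $\mathbb R^D$. The factor is a power of $D$ if the rule's work per iteration has a bounded coefficient of variation. To our knowledge, these are the first lower bounds separating this whole class from tuned HMC.

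We also show that the bounds are sharp in terms of the range of path lengths to be covered. A simple mixture of path lengths attains them. In this worst-case sense, inspecting the trajectory gains only a constant factor over ignoring it.

## 2 Hamiltonian Monte Carlo and Path-Length Rules

Let the target be $p(\theta)\propto e^{-U(\theta)}$ on $\mathbb R^D$, with $U$ smooth. HMC adds a momentum $r\sim\mathcal N(0,I)$, and we write $p(\theta,r)$ for the joint density. The leapfrog map $\Phi$ sends $(\theta,r)$ to $(\theta',r')$, where

$$\bar r=r-\tfrac\epsilon2\nabla U(\theta),\qquad \theta'=\theta+\epsilon\bar r,\qquad r'=\bar r-\tfrac\epsilon2\nabla U(\theta').$$

It preserves volume, and $\Phi^n$ followed by negation of the momentum is an involution. We write $(\theta_n,r_n)=\Phi^n(\theta,r)$ for $n\in\mathbb Z$.

Our benchmark, $\mathrm{HMC}(\epsilon,\lambda)$, draws $r$ and a geometric variable $L\in\{1,2,\dots\}$ with mean $\lambda$. It moves to $\theta_L$ with probability $\min\{1,p(\theta_L,r_L)/p(\theta,r)\}$. Randomizing $L$ is the usual protection against resonances (Neal, 2011; Bou-Rabee and Sanz-Serna, 2017).

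A *path-length rule* for a family of targets is any sampler that satisfies the following conditions.

- **C.1:** An iteration starts from the current position $\theta$, a fresh momentum $r\sim\mathcal N(0,I)$, and a fresh random seed.
- **C.2:** It computes $(\theta_n,r_n)$ for $n$ in an interval containing $0$, extending the interval one step at a time at either end. After $N$ steps, with $1\le N<\infty$ almost surely, it returns $\theta_J$ for some $J$ in the interval.
- **C.3:** Each decision is a measurable function of the seed and of the values $\theta_n,r_n,U(\theta_n),\nabla U(\theta_n)$ computed so far. These functions and the step size $\epsilon$ are the same for all targets in the family.
- **C.4:** For each target in the family, the resulting kernel $P$ satisfies detailed balance with respect to $p(\theta)$.

A rule may be designed with full knowledge of the family, and may do unlimited arithmetic. It is not given the normalizing constant. NUTS with a fixed step size and any maximum tree depth is a path-length rule, as are $\mathrm{HMC}(\epsilon,\lambda)$ and the leapfrog path-length samplers of Bou-Rabee et al. (2024).

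Like Hoffman and Gelman, we count gradient evaluations per effective sample. For a nonconstant $f\in L^2(p)$, with expectations taken in equilibrium, define

$$\mathcal E(g)=\tfrac12\mathbb E\big[(g(\theta_J)-g(\theta))^2\big],\qquad
\tau(f)=\sup_{g\in L^2(p)}\frac{\mathrm{Cov}(f,g)^2}{\mathrm{Var}(f)\,\mathcal E(g)},\qquad
\mathrm{cost}(f)=\mathbb E[N]\,\tau(f),\tag{1}$$

with the convention $0/0=0$. Appendix A recalls that $\tau(f)\ge1/2$ and that $2\tau(f)-1$ is the integrated autocorrelation time of $f$.

## 3 The Price of Not Tuning HMC

Suppose that the right mean path length is known to lie between $\Lambda\ge1$ and $S\Lambda$, where $S=2^K$. Put $\sigma_k=2^k\Lambda$. We first state what can be guaranteed without looking at the trajectory.

**Theorem 1.** *Fix $\epsilon>0$ and $R\ge K+1$. For every target, every $f$, and every $\lambda\in[\Lambda,S\Lambda]$, the cost of Algorithm 1 below is at most $4R$ times the cost of $\mathrm{HMC}(\epsilon,\lambda)$. Its work per iteration satisfies $\mathbb E[N^2]\le(6+12S/R^2)\,\mathbb E[N]^2$.*

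The main result says that looking does not improve this guarantee. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Theorem 2.** *Let $K$ be sufficiently large, $D=S^{20}+K$, and $\Lambda=S^{40}$. There is a family $\mathcal F$ of smooth targets on $\mathbb R^D$ with $0\preceq\nabla^2U\preceq I$, each assigned a width $\sigma\in\{\sigma_0,\dots,\sigma_K\}$, with the following properties.*

*(a) On every target in $\mathcal F$, the sampler $\mathrm{HMC}(1,\sigma)$ has $\mathrm{cost}(f)\le C\sigma$ for all $f$.*

*(b) For every path-length rule for $\mathcal F$, with any step size, there are a target in $\mathcal F$ and a linear function $f$ with $\mathrm{cost}(f)\ge cK\sigma$.*

*(c) If the rule satisfies $\mathbb E[N^2]\le B\,\mathbb E[N]^2$ on every target in $\mathcal F$, then (b) holds with $K+\sqrt{S/B}$ in place of $K$.*

For $B\ge12$, taking $R=\max\{K+1,\sqrt{24S/B}\}$ in Theorem 1 meets the constraint in (c). Under that constraint, the smallest loss against tuned HMC that can be guaranteed for all $D$, $\Lambda$ and $\epsilon$ is therefore

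$$\Theta\big(\log S+\sqrt{S/B}\big).$$

Without the constraint it is $\Theta(\log S)$. In Theorem 2, $K$ has the same order as $\log D$, and $\sqrt S$ has order $D^{1/40}$.

We prove Theorem 1 in Section 3.1, parts (b) and (c) of Theorem 2 in Section 3.2, and part (a) in Section 4.

### 3.1 A Blind Rule

The rule gives an equal share of its work to each dyadic scale. This device is familiar from the restart strategy of Luby et al. (1993), and we claim no novelty for it. The remaining work goes to one intermediate scale, which reduces the variability of $N$.

> **Algorithm 1: HMC with a blind multiscale path length**
>
> Given $\epsilon$, $\Lambda$, $K$ and $R\ge K+1$:
>
> Set $\lambda_k=\sigma_k$ and $s_k=1/R$ for $k=0,\dots,K$.
>
> Set $\lambda_{K+1}=R\Lambda$ and $s_{K+1}=1-(K+1)/R$.
>
> Set $\bar N=(\sum_k s_k/\lambda_k)^{-1}$.
>
> At each iteration, draw $k$ with probability $\bar Ns_k/\lambda_k$ and make one transition of $\mathrm{HMC}(\epsilon,\lambda_k)$.

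*Proof of Theorem 1.* The shares $s_k$ sum to one, so $\mathbb E[N]=\bar N$. Let $\mathcal E_\lambda$ and $\tau_\lambda$ refer to $\mathrm{HMC}(\epsilon,\lambda)$. For $k\le K$ we have $\mathcal E\ge \bar N\mathcal E_{\lambda_k}/(R\lambda_k)$, so equation (1) gives $\mathrm{cost}(f)\le R\lambda_k\tau_{\lambda_k}(f)$.

Given $\lambda$, choose $k\le K$ with $\lambda\le\lambda_k\le2\lambda$. For all $n\ge1$,

$$\lambda^{-1}(1-\lambda^{-1})^{n-1}\le2\lambda_k^{-1}(1-\lambda_k^{-1})^{n-1}.$$

Hence $\mathcal E_\lambda\le2\mathcal E_{\lambda_k}$, and $\lambda_k\tau_{\lambda_k}(f)\le4\lambda\tau_\lambda(f)$.

Finally, a geometric variable with mean $\lambda$ has second moment at most $2\lambda^2$, so

$$\frac{\mathbb E[N^2]}{\mathbb E[N]^2}\le2\sum_k\frac{s_k}{\lambda_k}\sum_ks_k\lambda_k\le2\cdot\frac3{R\Lambda}\Big(\frac{2S\Lambda}R+R\Lambda\Big)=6+\frac{12S}{R^2}.\qquad\blacksquare$$

### 3.2 A Lower Bound for All Rules

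Our targets are randomly rotated boxes with soft walls, in which a few directions may be much wider than the rest. In any one trajectory, many narrow coordinates happen to move so slowly that they meet no wall. We show that a wide coordinate cannot be detected among them until it meets a wall of its own. A rule must therefore try long paths without evidence that they are needed, and it must do so at every scale.

#### 3.2.1 The targets

Fix an even, convex, infinitely differentiable function $\psi$ such that $\psi=0$ on $[-1,1]$, $\psi'=1$ on $[3,\infty)$, and $\psi''\le1$. Then $|t|-3\le\psi(t)\le\min\{|t|,t^2/2\}$, and $\int e^{-\psi}\le8$.

Let $d=D-1$. For $A\subseteq\{1,\dots,K\}$, set $w_i=\sigma_i$ if $i\in A$, and $w_i=\Lambda$ for all other $i\in\{1,\dots,d\}$. For an orthogonal matrix $Q$, define

$$U_{A,Q}(\theta)=\frac{x_0^2}2+\sum_{i=1}^d\psi(x_i/w_i),\qquad x=Q^{\mathsf T}\theta.\tag{2}$$

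The family $\mathcal F$ consists of all these targets. The width of (2) is $\sigma_{\max A}$, with $\max\emptyset=0$. The Gaussian coordinate $x_0$ serves to rule out large step sizes.

Write $v=Q^{\mathsf T}r$. In the coordinates $(x,v)$, the leapfrog map acts separately on each pair $(x_i,v_i)$.

Fix a path-length rule. Let $\mathbb P_A$ and $\mathbb E_A$ refer to the experiment in which $Q$ is drawn from Haar measure, $\theta$ is drawn from (2), and one iteration is run. In this experiment $(x,v)$ is independent of $Q$. Until Section 3.2.6 we assume that $\epsilon\le4$.

#### 3.2.2 Hiding a wide direction

**Lemma 3.** *Let $k\in\{1,\dots,K\}\setminus A$ and $A'=A\cup\{k\}$. Suppose that $|y|\le\sigma_k/2$ and $|u|\le S$, and put $T(u)=\sigma_k/(8\max\{1,|u|\})$. Then for $0\le t\le T(u)$,*

$$\tfrac12\mathbb P_A(N>t)-e^{-S}\;\le\;\mathbb P_{A'}(N>t\mid x_k=y,\ v_k=u)\;\le\;2\,\mathbb P_A(N>t)+e^{-S}.$$

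Random rotations and Wishart matrices are standard tools for query lower bounds (see Chewi et al., 2023). Here we obtain a Wishart matrix by splitting off a Gaussian component, in the manner of Nummelin (1978).

*Proof.* Call $\mathbb P_A$ the first experiment, and the conditioned $\mathbb P_{A'}$ the second. By C.2 and C.3, the event $\{N>t\}$ is determined by the seed and by the record

$$Z=\big(\theta_j,\,r_j,\,U(\theta_j),\,\nabla U(\theta_j)\big)_{|j|\le T(u)}.$$

It suffices to compare the two laws of $Z$.

**Marking slow coordinates.** Call $\{k\}\cup\{K+1,\dots,d\}$ the pool. It has $n=S^{20}$ members. In the first experiment, the pairs $(x_i,v_i)$ in the pool are independent with common density $\mu\propto\exp\{-\psi(x_i/\Lambda)-v_i^2/2\}$.

Let $\gamma$ be the density of $\mathrm{diag}(\Lambda/S,S^{-2})\,\eta$, where $\eta\sim\mathcal N(0,I_2)$. Since $\psi(t)\le t^2/2$,

$$\gamma/\mu\le S^3(2\pi)^{-1/2}\textstyle\int e^{-\psi}\le S^4.$$

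Thus $\mu=S^{-4}\gamma+(1-S^{-4})\mu'$ for some density $\mu'$. We generate each pool coordinate by *marking* it with probability $S^{-4}$, and then drawing from $\gamma$ if it is marked and from $\mu'$ otherwise. Each marked coordinate $i$ comes with its vector $\eta_i$.

In the second experiment we do the same for the pool coordinates other than $k$. We declare $k$ marked and set $\eta_k=b:=(Sy/\Lambda,\,S^2u)^{\mathsf T}$. Note that $|b|^2\le2S^6$.

The record covers times $|j|\epsilon\le4T(u)\le S\Lambda/2$. If both entries of $\eta_i$ are at most $S/2$ in absolute value, then $|x_i+j\epsilon v_i|\le\Lambda/2+\Lambda/4$ at all these times. Such a coordinate stays where its potential and force vanish. So does coordinate $k$ in the second experiment, because $|y+j\epsilon u|\le\sigma_k$.

Let $\tilde Z$ be the record obtained after deleting the terms of all marked coordinates from (2). In either experiment, the probability that $\tilde Z\ne Z$ is at most $4ne^{-S^2/8}$.

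**What the record reveals.** Let $Y$ consist of:

- the pairs $(x_i,v_i)$ outside the pool;
- the number $m$ of marked coordinates;
- the list of the $n-m$ unmarked pool pairs, in order but without their indices;
- the $2\times2$ matrix $\Gamma=\sum_{i\text{ marked}}\eta_i\eta_i^{\mathsf T}$.

Take two configurations of marks, positions and momenta with the same $Y$, from either experiment. The marked parts of $x$ and $v$ have the same Gram matrix in both. Some linear isometry between the two marked subspaces therefore carries one pair of vectors to the other. Extend it to an orthogonal matrix $O$ by matching the unmarked pool axes in order and fixing the axes outside the pool.

The matrix $O$ carries the first initial state and modified potential to the second. Hence the second configuration with rotation $Q$ gives the same $\tilde Z$ as the first with rotation $QO$. Since $QO$ is also Haar distributed, the conditional law of $\tilde Z$ given $Y$ is the same in both experiments.

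**Comparing the laws of $Y$.** The pairs outside the pool have the same law in both experiments and are independent of the rest of $Y$. Given $m$, the unmarked list also has the same law in both, and is independent of $\Gamma$.

In the first experiment, $m\sim\mathrm{Bin}(n,S^{-4})$, with mean $\bar m=S^{16}$. Given $m\ge2$, the matrix $\Gamma$ has the Wishart density

$$\mathcal W_m(\Gamma)=\frac{(\det\Gamma)^{(m-3)/2}e^{-\mathrm{tr}\,\Gamma/2}}{4\pi\,(m-2)!}.$$

In the second experiment, $m\sim1+\mathrm{Bin}(n-1,S^{-4})$, and given $m\ge3$ the density of $\Gamma$ is $\mathcal W_{m-1}(\Gamma-bb^{\mathsf T})$. For $m\ge3$ and $\Gamma\succ bb^{\mathsf T}$, the likelihood ratio of the second law of $Y$ to the first is therefore

$$\frac m{\bar m}\cdot\frac{m-2}{\sqrt{\det\Gamma}}\cdot\big(1-b^{\mathsf T}\Gamma^{-1}b\big)^{(m-4)/2}\,e^{|b|^2/2}.\tag{3}$$

Consider the event on which $|m/\bar m-1|\le S^{-7}$ and $\|\Gamma/m-I\|\le S^{-7}$. Apply Bernstein's inequality to $m$ and then, given $m$, to the entries of $\Gamma$, noting that $|b|^2/\bar m\le2S^{-10}$. In either experiment the event fails with probability at most $C\exp(-c\bar mS^{-14})=Ce^{-cS^2}$.

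On this event, the first two factors of (3) are $1+O(S^{-7})$. Also

$$b^{\mathsf T}\Gamma^{-1}b=\frac{|b|^2}m\big(1+O(S^{-7})\big)=O(S^{-10}).$$

The logarithm of (3) is thus $O((1+|b|^2)S^{-7})=O(1/S)$, and (3) lies between $1/2$ and $2$ for large $K$. All the exceptional probabilities are $o(e^{-S})$, which proves the lemma. $\blacksquare$

#### 3.2.3 What an efficient rule must do

Suppose from now on that, for some finite $R$,

$$\mathrm{cost}(f)\le R\sigma\quad\text{for every target in }\mathcal F\text{ and every linear }f,\tag{4}$$

where $\sigma$ is the width of the target. Our task is to bound $R$ from below.

On a target with $k=\max A\ge1$, we use the test function

$$g(\theta)=\sin(2\pi x_k/\sigma_k)\,\mathbb I\big[|x_k|\le\sigma_k/2\big].$$

The law of $x_k/\sigma_k$ is the fixed density proportional to $e^{-\psi}$, and $x_kg\ge0$. So $\mathrm{Cov}(x_k,g)^2/\mathrm{Var}(x_k)$ is a positive absolute constant, and (1) and (4) give

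$$\mathbb E[N]\le CR\,\sigma_k\,\mathcal E(g).\tag{5}$$

The difference $g(\theta_J)-g(\theta)$ vanishes unless one of the two positions has $|x_k|\le\sigma_k/2$. By C.4 the two positions are exchangeable, so

$$\mathcal E(g)\le\mathbb E\big[(g(\theta_J)-g(\theta))^2\,\mathbb I[|x_k|\le\sigma_k/2]\big].\tag{6}$$

Equations (5) and (6) hold for every step size.

We summarize the law of $N$ by two truncated moments,

$$a_A(k)=\mathbb E_A\big[\min\{N,\sigma_k\}\big],\qquad q_A(k)=\mathbb E_A\big[\min\{N,\sigma_k\}^2\big]/\sigma_k.$$

The first is the work done up to scale $\sigma_k$. The second discounts the work done on paths much shorter than $\sigma_k$.

**Lemma 4.** *If $\max A<k\le K$ and $A'=A\cup\{k\}$, then*

$$\mathbb E_{A'}[N]\le CR\,q_A(k)\qquad\text{and}\qquad a_{A'}(k)\ge c\,a_A(k).$$

*Proof.* Under $\mathbb P_{A'}$, condition on $x_k=y$ and $v_k=u$ as in Lemma 3, and write $T=T(u)$. If $N\le T$, coordinate $k$ moves in a straight line through a distance at most $4N|u|\le\sigma_kN/(2T)$. The function $g$ is bounded by $1$ and is $2\pi/\sigma_k$-Lipschitz in $x_k$. So for every value of $N$,

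$$(g(\theta_J)-g(\theta))^2\le\pi^2\min\{N,T\}^2/T^2.$$

Now use $\min\{N,T\}^2=\int_0^T2t\,\mathbb I[N>t]\,dt$ and Lemma 3. The conditional expectation of the right side is at most

$$C\max\{1,u^2\}\,q_A(k)/\sigma_k+Ce^{-S}.$$

The event $|v_k|>S$ contributes at most $8e^{-S^2/2}$ to (6). Both exponential terms can be absorbed, since $q_A(k)/\sigma_k\ge\sigma_k^{-2}\ge S^{-82}$. The average of $\mathcal E(g)$ over $Q$ is therefore at most $Cq_A(k)/\sigma_k$. Averaging (5) over $Q$ gives the first claim.

For the second claim, the event $\{|x_k|\le\sigma_k/2,\ |v_k|\le1\}$ has probability at least $c$, and on it $T=\sigma_k/8$. Integrate the lower bound of Lemma 3 over $0\le t\le T$. On this event the conditional mean of $\min\{N,\sigma_k\}$ is at least

$$\tfrac12\mathbb E_A\big[\min\{N,\sigma_k/8\}\big]-\sigma_ke^{-S}\ge\tfrac1{16}a_A(k)-\sigma_ke^{-S}\ge\tfrac1{32}a_A(k),$$

where the last step uses $a_A(k)\ge1$. $\blacksquare$

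#### 3.2.4 Choosing the widths

A rule may change its behavior once it has seen a wide coordinate bounce, so we cannot treat the law of $N$ as fixed. We instead add wide coordinates one at a time, each at a scale that the rule neglects on the previous target. Define

$$\rho_A(k)=\frac{q_A(k)}{a_A(k)}\le1,\qquad\beta_A=\frac{\mathbb E_A[N]}{a_A(\max A)}\ge1.$$

The ratio $\beta_A$ compares the total work with the work done up to the target's own width. By Lemma 4, there is $R'=CR$ such that

$$1\le\beta_{A\cup\{k\}}\le R'\rho_A(k)\qquad\text{whenever }\max A<k\le K.\tag{7}$$

We next show that a rule with small $\beta_A$ must neglect some larger scale. Since

$$\min\{N,\sigma_k\}^2-\min\{N,\sigma_{k-1}\}^2\le2\sigma_k\big(\min\{N,\sigma_k\}-\min\{N,\sigma_{k-1}\}\big),$$

we have $q_A(k)\le\frac12q_A(k-1)+2(a_A(k)-a_A(k-1))$. Divide by $a_A(k)\ge a_A(k-1)$ and use $1-1/t\le\log t$ to obtain

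$$\rho_A(k)\le\tfrac12\rho_A(k-1)+2\log\frac{a_A(k)}{a_A(k-1)}.$$

Put $j=\max A$ and sum over $k=j+1,\dots,j+\ell$. Using $\rho_A(j)\le1$ and $a_A(j+\ell)\le\mathbb E_A[N]$, we get

$$\sum_{k=j+1}^{j+\ell}\rho_A(k)\le1+4\log\beta_A.\tag{8}$$

For integers $i\ge0$, let $\ell_i=\lceil2^{1-i}(1+3i)R'\rceil$. Suppose that $\beta_A\le2^i$ and $\max A+\ell_i\le K$. By (8), one of the next $\ell_i$ indices $k$ has $\rho_A(k)\le(1+3i)/\ell_i$. By (7), adding it gives $\beta_{A\cup\{k\}}\le2^{i-1}$.

Start from $A=\{1\}$, for which (7) gives $1\le\beta_A\le R'$. Apply the preceding step for $i=\lceil\log_2R'\rceil,\dots,1,0$. Since $\sum_{i\ge0}2^{1-i}(1+3i)=16$, the largest index needed is at most

$$1+\sum_i\ell_i\le3+\log_2R'+16R'\le20R'.$$

If $K\ge20R'$, all the steps can be carried out, and they end with $\beta_A\le1/2$. This is impossible. Hence $K<20R'$, that is, $R\ge cK$.

#### 3.2.5 Rules with predictable work

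Assume in addition that $\mathbb E[N^2]\le B\,\mathbb E[N]^2$ on every target. When $A=\emptyset$, equation (4) and $\tau\ge1/2$ give $\mathbb E[N]\le2R\Lambda$ for every $Q$. Consequently

$$\mathbb E_\emptyset[N^2]\le2BR\Lambda\,\mathbb E_\emptyset[N].$$

We claim that $\rho_\emptyset(K)\le3BR/S$. If $2BR>S$, this follows from $\rho_\emptyset(K)\le1$. Otherwise, the inequality $\min\{N,\sigma_K\}\ge N-N^2/(4\sigma_K)$ gives $a_\emptyset(K)\ge\frac34\mathbb E_\emptyset[N]$. We also have $q_\emptyset(K)\le(2BR/S)\,\mathbb E_\emptyset[N]$, and the claim follows.

Equation (7) now gives $1\le CBR^2/S$. Together with the previous bound, $R\ge c(K+\sqrt{S/B})$.

#### 3.2.6 Large step sizes

It remains to treat $\epsilon>4$. Take $A=\{K\}$ and $Q=I$, and suppose that $|x_K|\le\sigma_K/2$. If $|\epsilon Jv_K|\le\sigma_K/2$, coordinate $K$ moves in a straight line and we use the Lipschitz bound on $g$. Otherwise we use $|g|\le1$. In both cases

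$$(g(\theta_J)-g(\theta))^2\le C\epsilon^2J^2v_K^2/\sigma_K^2.$$

Let $x_0^{(j)}$ be the Gaussian coordinate after $j$ steps. It satisfies

$$x_0^{(j+1)}+x_0^{(j-1)}=(2-\epsilon^2)x_0^{(j)},\qquad x_0^{(\pm1)}=(1-\epsilon^2/2)x_0\pm\epsilon v_0.$$

The coefficient of $x_0$ in $x_0^{(j)}$ is thus the Chebyshev polynomial of degree $|j|$ evaluated at $1-\epsilon^2/2$. For $j\ne0$, its absolute value is at least $(\epsilon^2/2-1)^{|j|}\ge\epsilon^24^{|j|-2}$. The event $|x_0^{(j)}|\le S$ therefore has probability at most $S\epsilon^{-2}4^{2-|j|}$, and it is independent of $v_K$.

By stationarity, $x_0^{(J)}$ is standard normal. Splitting (6) according to whether $|x_0^{(J)}|>S$ gives

$$\mathcal E(g)\le8e^{-S^2/2}+\frac{CS}{\sigma_K^2}\sum_{j\ne0}j^24^{-|j|}\le\frac{CS}{\sigma_K^2}.$$

Equation (5) then yields $R\ge c\sigma_K/S=cS^{40}$. Since $B\ge1$, this is stronger than both required bounds. Parts (b) and (c) of Theorem 2 are proved. $\blacksquare$

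## 4 Evaluation of Tuned HMC

We now prove Theorem 2(a). Because the loss in (b) is only logarithmic, we need a bound for the Metropolis-adjusted leapfrog chain that loses no logarithms.

Fix a target of width $\sigma$, take $\epsilon=1$, and let $L$ be geometric with mean $\sigma$. HMC commutes with rotations, so we may take $Q=I$. We will show that $\mathcal E(f)\ge c\,\mathrm{Var}(f)$ for all $f$. By (1), this gives $\tau(f)\le C$ and $\mathrm{cost}(f)\le C\sigma$.

### 4.1 The Box Coordinates

In the rest of Section 4, $x$ and $v$ denote coordinates $1,\dots,d$ only. Let $W(x)=\sum_i\psi(x_i/w_i)$, $\nu\propto e^{-W}$, and $\alpha=\sqrt d/\Lambda$. Then $|\nabla W|\le\alpha$ and $0\preceq\nabla^2W\preceq\Lambda^{-2}I$.

We use three standard facts about $\nu$ and the operator $\mathcal G=\Delta-\nabla W\cdot\nabla$ (Bakry et al., 2014, Chapters 3 and 4).

1. The Poincaré inequality $\mathrm{Var}_\nu(g)\le C\sigma^2\,\mathbb E_\nu|\nabla g|^2$ holds. Indeed, $e^{-\psi}$ is within constant factors of the Laplace density, and the Poincaré constant of a product is the largest constant of its factors.
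2. For $g\in C_c^\infty$, we have $\mathbb E_\nu(\mathcal Gg)^2=\mathbb E_\nu\|\nabla^2g\|_F^2+\mathbb E_\nu[\nabla g^{\mathsf T}\nabla^2W\nabla g]$.
3. The operator $\mathcal G$ is essentially self-adjoint on $C_c^\infty$, and the kernel of its closure consists of the constants. Hence $\mathcal GC_c^\infty$ is dense in the mean-zero subspace of $L^2(\nu)$.

Let $h(x,v)$ be the square root of the density of $\nu\otimes\mathcal N(0,I)$. Composition with the leapfrog map is a unitary operator $V$ on $L^2(\mathbb R^{2d})$ with Lebesgue measure. It factors into unitary operators as

$$V=e^{F/2}e^Xe^{F/2},\qquad X=v\cdot\nabla_x,\qquad F=-\nabla W\cdot\nabla_v.$$

**Lemma 5.** *If $f\in L^2(\nu)$ has mean zero and $\xi=fh$, then $\mathbb E\|V^L\xi-\xi\|^2\ge c\|\xi\|^2$.*

The test function in the proof comes from hypocoercivity (Dolbeault et al., 2015). For the exact flow, the corresponding rate for randomized HMC is known (Lu and Wang, 2022; Eberle and Lörler, 2024). Bou-Rabee (2026) studies acceleration for Metropolis-adjusted randomized HMC. We give a direct argument for our targets.

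*Proof.* By fact 3 we may assume that $f=\mathcal Gg$, with $g\in C_c^\infty$ and $\|\xi\|=1$. Since $\mathbb E_\nu|\nabla g|^2=-\mathbb E_\nu[fg]$, facts 1 and 2 give

$$\mathbb E_\nu|\nabla g|^2\le C\sigma^2,\qquad\mathbb E_\nu\|\nabla^2g\|_F^2\le1.$$

Put $\phi=(v\cdot\nabla g)h$. Since $(X+F)h=0$,

$$\zeta:=(X+F)\phi=(v^{\mathsf T}\nabla^2g\,v-\nabla W\cdot\nabla g)h.$$

Integrating over $v$ gives

$$\|\phi\|\le C\sigma,\qquad\langle\xi,\zeta\rangle=1,\qquad\|\zeta\|^2=1+2\,\mathbb E_\nu\|\nabla^2g\|_F^2\le3.$$

**One leapfrog step.** Write $G=\nabla W$ and $H=\nabla^2W$. Direct differentiation gives

$$\begin{aligned}
F\phi&=\big[-G\cdot\nabla g+\tfrac12(G\cdot v)(v\cdot\nabla g)\big]h,\\
F^2\phi&=\big[-(G\cdot v)(G\cdot\nabla g)+\big(\tfrac14(G\cdot v)^2-\tfrac12|G|^2\big)(v\cdot\nabla g)\big]h,\\
XF\phi&=\big[-v^{\mathsf T}H\nabla g-G^{\mathsf T}\nabla^2g\,v+\tfrac12(v^{\mathsf T}Hv)(v\cdot\nabla g)+\tfrac12(G\cdot v)\,v^{\mathsf T}\nabla^2g\,v\big]h-\tfrac12(G\cdot v)F\phi.
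\end{aligned}$$

Hölder's inequality and Gaussian moments in $v$ show that

$$\|F^2\phi\|+\|XF\phi\|\le C(\alpha^2\sigma+\alpha d)=O(S^{-10}).$$

Likewise $\|F\xi\|\le\alpha/2=O(S^{-10})$.

Expand $e^{\pm F/2}\phi$ to first order, and use $\|(e^{sX}-e^{tX})F\phi\|\le|s-t|\,\|XF\phi\|$. With errors measured in norm,

$$e^{-F/2}(V-1)\phi=(e^X-1)\phi+\tfrac12(e^X+1)F\phi+O(S^{-10})=\int_0^1e^{tX}\zeta\,dt+O(S^{-10}).$$

It follows that $\|(V-1)\phi\|\le2$ and that

$$\langle\xi,(V-1)\phi\rangle=\int_0^1\langle e^{-tX}\xi,\zeta\rangle\,dt+O(S^{-10}).\tag{9}$$

Let $\hat\xi$ be the unitary Fourier transform of $f\sqrt\nu$. By Plancherel's theorem,

$$\|e^{tX}\xi-\xi\|^2=2\int\big(1-e^{-t^2|\omega|^2/2}\big)|\hat\xi(\omega)|^2\,d\omega,$$

which is nondecreasing in $|t|$. For $0\le t\le1$ we therefore have

$$\|e^{-tX}\xi-\xi\|\le\|e^X\xi-\xi\|\le\|V\xi-\xi\|+\|F\xi\|.$$

Substitute this into (9). Since $1-\sqrt3/4>1/2$, for large $K$ we have

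$$\|V\xi-\xi\|\ge\tfrac14\qquad\text{or}\qquad\langle\xi,(V-1)\phi\rangle\ge\tfrac12.\tag{10}$$

**A geometric number of steps.** For $|z|=1$ and $s=1/\sigma$, summing a geometric series gives

$$\mathbb E|z^L-1|^2=\frac{(2-s)|z-1|^2}{s^2+(1-s)|z-1|^2}\ge\kappa(z):=\frac{|z-1|^2}{s^2+|z-1|^2}.$$

By the spectral theorem, it suffices to bound $\langle\xi,\kappa(V)\xi\rangle$ from below. In the first case of (10), the inequality $\kappa(z)\ge|z-1|^2/5$ gives the bound $1/80$. In the second case, the Cauchy–Schwarz inequality gives

$$\tfrac14\le\langle\xi,\kappa(V)\xi\rangle\big(s^2\|\phi\|^2+\|(V-1)\phi\|^2\big)\le C\,\langle\xi,\kappa(V)\xi\rangle.\qquad\blacksquare$$

### 4.2 The Gaussian Coordinate

With $\epsilon=1$, a leapfrog step rotates the vector $(x_0,2v_0/\sqrt3)$ through the angle $\pi/3$. It therefore preserves $\mathcal N(0,1)\otimes\mathcal N(0,3/4)$. Let $\tilde p$ be the product of this density with $h^2$. Its position marginal is the target, and $\tilde p(\theta,r)\le2p(\theta,r)$.

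For a mean-zero function $f(x_0,x)$, with norms and inner products in $L^2(p)$, define

$$I_n(f)=\int\big((f\sqrt{\tilde p})\circ\Phi^n-f\sqrt{\tilde p}\big)^2=2\|f\|^2-2\langle f,(M_n\otimes P_n)f\rangle.$$

Here $P_n$ is the contraction on $L^2(\nu)$ whose bilinear form is $(g_1,g_2)\mapsto\int g_1h\,V^n(g_2h)$. The operator $M_n$ acts on functions of $x_0$. By Mehler's formula, it multiplies the Hermite polynomial of degree $j$ by $\cos^j(n\pi/3)$.

Write $f=f_0+f_1$, where $f_0(x)$ is the average of $f$ over $x_0$. The operator $M_n\otimes P_n$ respects this orthogonal decomposition, so

$$I_n(f)\ge\|V^n(f_0h)-f_0h\|^2+2\big(1-|\cos(n\pi/3)|\big)\|f_1\|^2.$$

The probabilities of $L$ are decreasing, so $L$ is a multiple of $3$ with probability at most $1/3$. Together with Lemma 5, this gives

$$\mathbb E[I_L(f)]\ge c\|f\|^2.\tag{11}$$

### 4.3 The Metropolis Correction

For $a,b>0$ and real $y,y'$,

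$$(\sqrt a\,y-\sqrt b\,y')^2\le2\min\{a,b\}(y-y')^2+2|\log(a/b)|\,(ay^2+by'^2).$$

To check this when $a\ge b$, write the left side as $(\sqrt b(y-y')+(\sqrt a-\sqrt b)y)^2$ and use $(\sqrt a-\sqrt b)^2\le a-b\le a\log(a/b)$. The other case is symmetric.

Apply the inequality with $a=\tilde p$, $b=\tilde p\circ\Phi^n$, $y=f$ and $y'=f\circ\Phi^n$, and integrate. The quantity $\log(a/b)$ is the energy error $\Delta_n$ of the box coordinates alone. The terms containing $ay^2$ and $by'^2$ have equal integrals, by the volume-preserving involution of Section 2. For HMC,

$$\mathcal E(f)=\tfrac12\,\mathbb E\int\min\{p,p\circ\Phi^L\}\,(f\circ\Phi^L-f)^2.$$

Using $\tilde p\le2p$ and (11), we obtain

$$c\|f\|^2\le8\,\mathcal E(f)+4\|f\|^2\sup_x\mathbb E\big[|\Delta_L|\,\big|\,x\big].\tag{12}$$

It remains to bound the energy error. Consider one box coordinate, with potential $\psi_i(t)=\psi(t/w_i)$. Its derivatives of orders $j=1,2,3$ are bounded by $C\Lambda^{-j}$. A step from $t$ to $t'=t+\bar v$, where $\bar v$ is the half-step momentum, changes its energy by

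$$\Big[\psi_i(t')-\psi_i(t)-\tfrac{\bar v}2\big(\psi_i'(t)+\psi_i'(t')\big)\Big]+\tfrac18\big(\psi_i'(t')^2-\psi_i'(t)^2\big).$$

The bracket is the error of the trapezoidal rule, so the whole expression is at most $C\Lambda^{-3}(1+|\bar v|)^3$ in absolute value. During $L$ steps we have $|\bar v|\le|v_i|+L/\Lambda$. Uniformly in $x$, then,

$$\mathbb E\big[|\Delta_L|\,\big|\,x\big]\le Cd\Lambda^{-3}\,\mathbb E\big[L(1+L/\Lambda)^3\big]\le CdS^4/\Lambda^2=O(S^{-56}).$$

For large $K$, equation (12) gives $\mathcal E(f)\ge c\|f\|^2$. This completes the proof of Theorem 2. $\blacksquare$

## 5 Discussion

We have determined, up to constants, the worst-case price of choosing a path length from a single trajectory under conditions C.1–C.4. Against HMC with a tuned geometric path length, the price is logarithmic in the range $S$ of plausible lengths. No replacement for the U-turn criterion, the doubling procedure, or the method of selecting a state can remove it. A rule that attains it must have highly variable running times: by Theorem 2(c), on some target $\mathbb E[N^2]/\mathbb E[N]^2$ must be at least of order $S/\log^2S$.

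Earlier lower bounds answer different questions. Lee et al. (2021) bound the performance of particular Metropolized samplers. The query bounds of Chewi et al. (2023) apply to tuned and untuned algorithms alike. Lao (2026) shows that a warm-up procedure cannot distinguish targets that agree on the region it has queried. Our rules run in equilibrium and may travel as far as they wish, so the issue is how they divide their work. In this respect the result is closer to the logarithmic lower bound of Luby et al. (1993) for restart strategies, which observe only whether a run has finished. Carmon and Hinder (2024) study an analogous price of adaptivity in stochastic optimization.

The assumptions show where improvements may still be found. Theorem 2 does not apply to methods that learn a path length across iterations, such as that of Hoffman et al. (2021). Nor does it cover learned mass matrices, locally varying step sizes, or gradient queries away from the trajectory. Some restriction on the step size is unavoidable, since a step size chosen separately for each target could encode the width in its digits.

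Our targets are log-concave but not strongly log-concave, and we have not tried to reduce the large exponents in $D$ and $\Lambda$. The theorem therefore does not conflict with the good performance of NUTS on problems of ordinary size. We do not know whether the same price must be paid on Gaussian targets.

## Appendix A. Effective Sample Size

Let $P$ be reversible, and let $f$ have mean zero and variance one. Let $\mu_f$ be the spectral measure of $f$ under $P$, a probability measure on $[-1,1]$. Since $\mathcal E(g)=\langle g,(I-P)g\rangle$, the Cauchy–Schwarz inequality gives

$$\tau(f)\le\int\frac{\mu_f(dt)}{1-t}.$$

For $\delta>0$, the choice $g=((1+\delta)I-P)^{-1}f$ in (1) gives $\tau(f)\ge\int(1+\delta-t)^{-1}\mu_f(dt)$. Letting $\delta\downarrow0$ shows that equality holds above. In particular $\tau(f)\ge1/2$.

For $M$ consecutive equilibrium samples with effective sample size $\mathrm{ESS}$, the ratio $M/\mathrm{ESS}$ converges to

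$$\int\frac{1+t}{1-t}\,\mu_f(dt)=2\tau(f)-1$$

(Kipnis and Varadhan, 1986). Thus $M/\tau(f)$ is asymptotically the harmonic mean of $M$ and $\mathrm{ESS}$, which lies within a factor of two of $\min\{M,\mathrm{ESS}\}$. Our cost is the number of gradient evaluations per effective sample, with the credit for negative autocorrelation capped at two effective samples per iteration.
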